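\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Bb}{{\mathcal B}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Qq}{{\mathcal Q}}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[A short proof of an oracle inequality for BMC]{A short proof of the oracle inequality for local bandwidth selection in bifurcating Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
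We give a short, self-contained proof of the pointwise oracle inequality of Bitseki Penda and Roche for the invariant density of a bifurcating Markov chain. Its only probabilistic step is one exponential moment bound, obtained by applying the ergodicity condition after a first transition. The original statement omits a bias term and a bound on the number of bandwidths, both of which occur in the original proof. We restore them and show by examples that neither can be dropped.
\end{abstract}

\maketitle

\textbf{Keywords}: Bifurcating Markov chains; Goldenshluger--Lepski method; Oracle inequality; Exponential moments.

\textbf{Mathematics Subject Classification (2020)}: 62G07, 62M05, 60J80, 60E15.

\section{\textsc{Introduction}}

Bifurcating Markov chains (BMC) describe a trait passed on in a population where each individual has two children. Guyon (2007) \cite{Guyon} established their limit theory, and Bitseki Penda \emph{et al.}\ (2014) \cite{BDG14} obtained deviation bounds of Hoeffding type. For the estimation of the invariant density $\nu$, Bitseki Penda and Olivier \cite{BO} studied a kernel estimator with a deterministic bandwidth, and Bitseki Penda \emph{et al.}\ (2017) \cite{BHO} derived adaptive wavelet estimators from bounds of Bernstein type.

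Bitseki Penda and Roche (2017) \cite{BR} then chose the bandwidth from the data at each point, by the method of Goldenshluger and Lepski (2011) \cite{GL11}. Their main theorem is an oracle inequality for the selected estimator. Its proof has three ingredients: a variance bound taken from \cite{BO}, Bernstein inequalities valid at all deviation levels, and an integration of their tails over two ranges. One could quote \cite[Theorem 4]{BHO} for the deviations, but this only moves the main work elsewhere. We know of no simpler proof in the literature. All our comparisons are with the June 2017 preprint of \cite{BR}; we have not consulted later versions.

Our aim is to do without these three ingredients. Let $\Qq$ be the mean transition and $\rho<1/2$ its ergodicity rate. The difficulty lies in the sums $\sum_j 2^j(\Qq^jf-\int f\,d\nu)$, where $f$ is a kernel whose bandwidth has volume $|h|$. In \cite{BR}, the $j$th difference is bounded by a multiple of $\min\{1,\rho^j/|h|\}$. The resulting bound on the sums blows up as $|h|\to0$, so they must be cut at a level depending on $h$ and weighed against the sizes of the generations. A similar cut-off appears in \cite{BHO}. We apply the ergodicity condition to $\Qq f$, which is bounded uniformly in $h$. The $j$th difference is then $O(\rho^j)$, and one and the same estimate serves for all generations. Moreover, a single deviation level is enough, because the estimators are bounded by a multiple of the sample size.

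The other ideas are borrowed. Conditioning on successive generations, with the sums above, is the method of \cite{BDG14,BHO,BR}. The smoothing effect of one transition is used in \cite{BHO,BR}, and by Bitseki Penda and Delmas \cite{BD} for central limit theorems. The comparison \eqref{eq:GL} below is the argument of \cite{GL11}, in the form used in \cite{BR}. Working on an event of large probability is standard for such selection rules, see e.g.\ \cite{BLR16}.

Section~\ref{sec:definitions} recalls the model. Section~\ref{sec:estimation} states the theorem and explains two corrections to its wording in \cite{BR}. Section~\ref{sec:examples} shows that both are needed. The proof, in Section~\ref{sec:proofs}, does not depend on these examples.

\section{Definitions}\label{sec:definitions}

Let $\GG_m=\{0,1\}^m$, with $\GG_0=\{\emptyset\}$, and let $\TT_n=\bigcup_{m\le n}\GG_m$ and $\TT=\bigcup_{m\geq0}\GG_m$. An individual $u\in\GG_m$ has generation $|u|=m$ and children $u0$ and $u1$. Throughout, $n\ge1$ and
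\[
N=|\TT_n|=2^{n+1}-1\ge3 .
\]
All functions are Borel, and $\|g\|_\infty=\sup|g|$.

\subsection{Bifurcating Markov chain}

\begin{defi}[\cite{Guyon}]
Let $\Pp$ be a Markov kernel from $\RR^d$ to $\RR^d\times\RR^d$ and $(\Ff_m)$ a filtration. A family $(X_u,u\in\TT)$ is a BMC with transition $\Pp$ if each $X_u$ is $\Ff_{|u|}$-measurable and if, given $\Ff_m$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_m$, are independent with laws $\Pp(X_u,\cdot)$.
\end{defi}

The law of $X_\emptyset$ is arbitrary.

\subsection{Tagged-branch chain}

Along a uniformly chosen line of descent, the trait is a Markov chain with transition
\[
\Qq g(y)=\int\frac{g(y_0)+g(y_1)}2\,\Pp(y,dy_0,dy_1).
\]
We suppose that its limiting distribution $\nu$ has a Lebesgue density, also written $\nu$.

\section{Estimation of the stationary distribution $\nu$}\label{sec:estimation}

\subsection{Definition of the estimator}

For $h\in(0,\infty)^d$, put $|h|=h_1\cdots h_d$, $K_h(t)=|h|^{-1}K(t_1/h_1,\dots,t_d/h_d)$ and
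\[
\widehat\nu_h(x)=\frac1N\sum_{u\in\TT_n}K_h(x-X_u).
\]
The following conditions are among the standing assumptions of \cite{BR}.

\begin{assumption}[Kernel]\label{hyp:K}
The function $K:\RR^d\to\RR$ is bounded and integrable, and $\int K=1$.
\end{assumption}

\begin{assumption}[Ergodicity]\label{hyp:erg}
For some $M>0$ and $\rho\in(0,1/2)$, every bounded $g$ satisfies
\[
\Big\|\Qq^mg-\int g\,d\nu\Big\|_\infty\le M\rho^m\|g\|_\infty,\qquad m\ge0 .
\]
\end{assumption}

Applying this to $g$ and to $\Qq g$, and letting $m\to\infty$, gives $\int\Qq g\,d\nu=\int g\,d\nu$.

\begin{assumption}[Mean transition]\label{hyp:Q}
The measures $\Qq(y,\cdot)$ have Lebesgue densities bounded by a common constant $\|\Qq\|_\infty$.
\end{assumption}

In contrast with \cite{BR}, we need no density for $\Pp$. For instance, two sisters may have the same trait.

\subsection{Selection rule}

Let $\Hh_n$ be a finite set of bandwidths, and let $b\ge a>0$ and $C_0>0$. Define
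\begin{gather*}
v(h)=\frac{\log N}{N|h|},\qquad V(h)=C_0\,v(h),\\
A(x,h)=\max_{h'\in\Hh_n}\Big(\big(\widehat\nu_{h'}(x)-K_h*\widehat\nu_{h'}(x)\big)^2-aV(h')\Big)_+ ,
\end{gather*}
and let $\widehat h$ be a measurable minimizer of $A(x,h)+bV(h)$ over $\Hh_n$. This is the rule of \cite{BR}, where $C_0$ is the constant denoted $C(P,\mu)$. The bias is measured by
\begin{align*}
\Bb_h(x)&=\max_{h'\in\Hh_n}\big(K_{h'}*\nu(x)-K_h*K_{h'}*\nu(x)\big)^2,\\
\overline\Bb_h(x)&=\max\big\{\Bb_h(x),\,(\nu(x)-K_h*\nu(x))^2\big\}.
\end{align*}

\begin{thm}\label{thm:oracle}
Let Assumptions~\ref{hyp:K}--\ref{hyp:Q} hold, fix $\gamma\ge0$, and suppose that
\[
\min_{h\in\Hh_n}|h|\ge\frac{\log N}N\qquad\text{and}\qquad\card(\Hh_n)\le N^\gamma .
\]
There is $a_{\min}>0$, depending only on $K,M,\rho,\|\Qq\|_\infty,C_0$ and $\gamma$, such that for all $b\ge a\ge a_{\min}$, $x\in\RR^d$ and $h\in\Hh_n$,
\begin{equation}\label{eq:core}
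\EE\big[(\widehat\nu_{\widehat h}(x)-K_h*\nu(x))^2\big]\le16\,\Bb_h(x)+9\,bV(h)+\frac{16\|K\|_\infty^2}N .
\end{equation}
Consequently, with $C_1=\max\{34,18bC_0\}$ and $C_2=32\|K\|_\infty^2$,
\begin{equation}\label{eq:oracle}
\EE\big[(\widehat\nu_{\widehat h}(x)-\nu(x))^2\big]\le C_1\min_{h\in\Hh_n}\Big\{\overline\Bb_h(x)+\frac{\log N}{N|h|}\Big\}+\frac{C_2}N .
\end{equation}
\end{thm}

\begin{rk}
The wording of \cite[Theorem 7]{BR} differs in two places. First, it has $\Bb_h$ where \eqref{eq:oracle} has $\overline\Bb_h$. However, the proof there keeps the term $3(\widehat\nu_h(x)-\nu(x))^2$, whose expectation brings in $(\nu(x)-K_h*\nu(x))^2$. The analogous maximum appears for independent data in \cite[Theorem 1]{GL14}. Second, it puts no restriction on $\card(\Hh_n)$, although the last display of the proof uses a polynomial bound. Thus \eqref{eq:oracle} is the inequality to which the argument of \cite{BR} leads. Without either one of the two corrections the statement is false (Section~\ref{sec:examples}).
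\end{rk}

Nothing is lost by passing to $\overline\Bb_h$, since \eqref{eq:core} gives the version with $\Bb_h$ whenever that version is true. To state this, let $R_n(x)=\min_{h\in\Hh_n}\{\Bb_h(x)+v(h)\}+1/N$, and let $h^*=h^*(n,x)$ attain the minimum.

\begin{cor}\label{cor:printed}
In the setting of Theorem~\ref{thm:oracle}, and with all bounds uniform in $n$ and $x$,
\[
\EE\big[(\widehat\nu_{\widehat h}(x)-\nu(x))^2\big]=O(R_n(x))\iff(\nu(x)-K_{h^*}*\nu(x))^2=O(R_n(x)).
\]
Both hold if $\min_{h\in\Hh_n}\|\nu-K_h*\nu\|_\infty^2=O(1/N)$.
\end{cor}

\begin{rk}
By Young's inequality, $\overline\Bb_h(x)\le\|K\|_1^2\|\nu-K_h*\nu\|_\infty^2$, which is also the usual bound on $\Bb_h(x)$. The adaptive rates derived from this bound are therefore unaffected.
\end{rk}

\section{Examples}\label{sec:examples}

In both examples $d=1$, $x=0$, the constants $b\ge a>0$ are arbitrary, and the $X_u$ are independent with a bounded density $\nu$. Thus $\Pp(y,\cdot)=\nu\otimes\nu$, and all the assumptions of \cite{BR} hold, with $M=2$ and $\rho=1/4$.

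\subsection{The bias term}

Take $\nu(t)=\sin^2(\pi t)\mathbf 1_{[-1,1]}(t)$, $K=\mathbf 1_{[-1/2,1/2]}$ and $\Hh_n=\{1\}$. Then $K*\nu=1/2$ on $[-1/2,1/2]$, so $\Bb_1(0)=0$ and $R_n(0)\to0$. But $\nu(0)=0$, so the risk tends to $1/4$.

\subsection{The number of bandwidths}

Take $\nu=\mathbf 1_{[-1/2,1/2]}$ and $K=\frac43\mathbf 1_F$, where $F\subset[0,1]$ is closed, nowhere dense, symmetric about $1/2$ and of measure $3/4$. Then $K*\nu$ is continuous and $K*\nu(0)=1/2$. Put $\varepsilon=N^{-1/2}$. Since dilations are continuous in $L^2$, there is $\varepsilon'\in(\varepsilon,\varepsilon+\varepsilon/N)$ such that
\begin{equation}\label{eq:close}
\|K_h-K_\varepsilon\|_2\|K_\varepsilon\|_2\le1/N\qquad\text{for all }h\in[\varepsilon,\varepsilon'].
\end{equation}
Almost surely, the set of $h>0$ such that some $-X_u/h$, $u\in\TT_n$, lies in $F$ is closed and nowhere dense in $(0,\infty)$. Hence $\widehat\nu_{h'}(0)=0$ for some rational $h'\in[\varepsilon,\varepsilon']$. We can therefore fix a finite deterministic set $J_n\subset[\varepsilon,\varepsilon']$, with $\varepsilon\in J_n$, which contains such an $h'$ with probability at least $1-1/N$. Let $\Hh_n=J_n\cup\{1\}$, and note that $\max_{\Hh_n}V\to0$.

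By \eqref{eq:close} and the Cauchy--Schwarz inequality, replacing $h,h'\in J_n$ by $\varepsilon$ changes $K_h*\widehat\nu_{h'}(0)$ and $K*\widehat\nu_{h'}(0)$ by at most $2/N$. Chebyshev's inequality then gives, uniformly in $h,h'\in J_n$,
\begin{gather*}
K_h*\widehat\nu_{h'}(0)=1+o_\PP(1),\qquad K*\widehat\nu_{h'}(0)=\tfrac12+o_\PP(1),\qquad\widehat\nu_1(0)=\tfrac12+o_\PP(1),\\
0\le\widehat\nu_{h'}(0)\le\frac4{3N\varepsilon}\card\{u\in\TT_n:-\varepsilon'\le X_u\le0\}=\tfrac43+o_\PP(1).
\end{gather*}
Also $0\le K*\widehat\nu_1(0)\le4/3$. It follows that $A(0,1)\le(5/6)^2+o_\PP(1)$, whereas $\min_{h\in J_n}A(0,h)\ge1-o_\PP(1)$. So $\PP(\widehat h=1)\to1$, and the risk is at least $1/4-o(1)$. Yet $\overline\Bb_\varepsilon(0)=(K*\nu(0)-K_\varepsilon*K*\nu(0))^2$ for large $n$, so the right-hand side of \eqref{eq:oracle} tends to $0$.

\section{Proofs}\label{sec:proofs}

The tree structure enters only through the next lemma.

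\begin{lem}\label{lem:exp}
Let Assumption~\ref{hyp:erg} hold, and put $c=4+4M/(1-2\rho)$ and $\sigma=\sqrt{(\log N)/N}$. If $|f|\le1$ and $\Qq(f^2)\le\sigma^2$ everywhere, then
\[
\EE\exp\Big(\frac1c\sum_{u\in\TT_n}\Big(f(X_u)-\int f\,d\nu\Big)\Big)\le N .
\]
\end{lem}

\begin{proof}
Let $g_k=c^{-1}\sum_{j=0}^k2^j(\Qq^jf-\int f\,d\nu)$, so that $g_{k+1}=g_0+2\Qq g_k$. By the Cauchy--Schwarz inequality $|\Qq f|\le\sigma$, and hence $|\int f\,d\nu|=|\int\Qq f\,d\nu|\le\sigma$. Assumption~\ref{hyp:erg}, applied to $\Qq f$, gives
\begin{equation}\label{eq:key}
|cg_k-f|\le\sigma+\sum_{j=1}^k2^jM\rho^{j-1}\sigma\le\Big(\frac c2-1\Big)\sigma .
\end{equation}
As $\sigma\le1$, we get $|2g_k|\le1$ and, by Minkowski's inequality, $\Qq((2g_k)^2)\le\sigma^2$. Convexity of the exponential and the bound $e^t\le1+t+t^2$ for $|t|\le1$ now yield
\begin{equation}\label{eq:step}
\int e^{g_k(y_0)+g_k(y_1)}\,\Pp(\cdot,dy_0,dy_1)\le\Qq(e^{2g_k})\le1+2\Qq g_k+\sigma^2\le e^{g_{k+1}-g_0+\sigma^2}.
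\end{equation}
For $0\le m\le n$, set
\[
Z_m=\sum_{|u|<m}g_0(X_u)+\sum_{|u|=m}g_{n-m}(X_u).
\]
For $m<n$, apply \eqref{eq:step} with $k=n-m-1$ to the $2^m$ conditionally independent pairs $(X_{u0},X_{u1})$, $u\in\GG_m$. This gives $\EE[e^{Z_{m+1}}\mid\Ff_m]\le e^{Z_m+2^m\sigma^2}$. Since $Z_0=g_n(X_\emptyset)\le1/2$ and $\sum_{m<n}2^m\le N/2$, we obtain
\[
\EE[e^{Z_n}]\le e^{(1+N\sigma^2)/2}=\sqrt{eN}\le N,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $x$ and $h\in\Hh_n$, and set
\[
\kappa=(1+\|K\|_1)\max\big\{\|K\|_\infty,\|\Qq\|_\infty^{1/2}\|K\|_2\big\},\qquad\tau=(\gamma+4)c\kappa,\qquad a_{\min}=\frac{2\tau^2}{C_0}.
\]
Write $\xi(\varphi)=N^{-1}\sum_{u\in\TT_n}\varphi(x-X_u)-\varphi*\nu(x)$. We consider the following pairs $(\varphi,h')$, of which there are at most $2N^\gamma$:
\[
(K_h,\,h)\qquad\text{and}\qquad(K_{h'}-K_h*K_{h'},\,h'),\quad h'\in\Hh_n .
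\]
For each pair, Young's inequality gives $\|\varphi\|_\infty\le\kappa/|h'|$ and $\|\Qq\|_\infty\|\varphi\|_2^2\le\kappa^2/|h'|$. The two functions $f=\pm\kappa^{-1}|h'|\sqrt{v(h')}\,\varphi(x-\cdot)$ therefore satisfy $|f|\le\sqrt{v(h')}\le1$ and $\Qq(f^2)\le|h'|v(h')=\sigma^2$. For them, Lemma~\ref{lem:exp} reads
\[
\EE\exp\Big(\pm\frac{\xi(\varphi)\log N}{c\kappa\sqrt{v(h')}}\Big)\le N .
\]
By Markov's inequality, $\PP(\xi(\varphi)^2>\tau^2v(h'))\le2N^{-\gamma-3}$. Hence the event
\[
E=\big\{2\xi(\varphi)^2\le aV(h')\text{ for all the pairs }(\varphi,h')\big\}
\]
has probability at least $1-4N^{-3}$.

Since $K_h*\widehat\nu_{\widehat h}=K_{\widehat h}*\widehat\nu_h$ and $a\le b$, the definitions of $A$ and $\widehat h$ give
\begin{equation}\label{eq:GL}
\begin{aligned}
(\widehat\nu_{\widehat h}(x)-\widehat\nu_h(x))^2&\le2\big(A(x,h)+aV(\widehat h)\big)+2\big(A(x,\widehat h)+aV(h)\big)\\
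&\le4\big(A(x,h)+bV(h)\big).
\end{aligned}
\end{equation}
On $E$ we have $A(x,h)\le2\Bb_h(x)$, because for every $h'\in\Hh_n$
\[
(\widehat\nu_{h'}(x)-K_h*\widehat\nu_{h'}(x))^2\le2\Bb_h(x)+2\xi(K_{h'}-K_h*K_{h'})^2\le2\Bb_h(x)+aV(h').
\]
Thus, on $E$,
\[
(\widehat\nu_{\widehat h}(x)-K_h*\nu(x))^2\le2(\widehat\nu_{\widehat h}(x)-\widehat\nu_h(x))^2+2\xi(K_h)^2\le16\Bb_h(x)+9bV(h).
\]
Finally, $|\widehat\nu_{\widehat h}(x)|$ and $|K_h*\nu(x)|$ never exceed $N\|K\|_\infty$, as all bandwidths have volume at least $1/N$. So the complement of $E$ contributes at most $4N^2\|K\|_\infty^2\cdot4N^{-3}$ to the expectation. This proves \eqref{eq:core}, and \eqref{eq:oracle} follows from $(s+t)^2\le2s^2+2t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
By \eqref{eq:core}, $\EE[(\widehat\nu_{\widehat h}(x)-K_{h^*}*\nu(x))^2]=O(R_n(x))$. The equivalence is then the triangle inequality in $L^2(\PP)$. For the last assertion, let $h'\in\Hh_n$ and insert $K_{h'}*\nu(x)$ and $K_{h^*}*K_{h'}*\nu(x)$ to get
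\[
|\nu(x)-K_{h^*}*\nu(x)|\le\Bb_{h^*}(x)^{1/2}+(1+\|K\|_1)\|\nu-K_{h'}*\nu\|_\infty .\qedhere
\]
\end{proof}

\begin{rk}
With a larger $c$, the same proof covers all $\rho<1/\sqrt2$, a threshold familiar from \cite{BDG14}. Increasing $\rho$ if necessary, assume $\theta=2\rho\in(1,\sqrt2)$, and put $r=2+2M/(\theta-1)$. The right-hand side of \eqref{eq:key} becomes $(r\theta^k-1)\sigma$. As $\theta^n\sigma$ is bounded in $n$, we still have $|2g_k|\le1$ for all $k\le n$ once $c=c(M,\rho)$ is large. In \eqref{eq:step}, $\sigma^2$ is replaced by $4r^2\theta^{2k}\sigma^2/c^2$. These terms add up to
\[
\frac{4r^2\sigma^2}{c^2}\sum_{k=0}^{n-1}2^{n-1-k}\theta^{2k}\le\frac{2^{n+1}r^2\sigma^2}{c^2(1-\theta^2/2)},
\]
which is again at most $N\sigma^2/2$ for large $c$. So Lemma~\ref{lem:exp} and Theorem~\ref{thm:oracle} hold in this wider range.
\end{rk}

\end{document}
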